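# Sparse recovery from quadratic equations: the computational price of uniformity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which $k$-sparse vectors can be recovered efficiently from one and the same set of $m$ Gaussian quadratic equations. The best guarantees below the $k^2$ bottleneck fix the vector before the equations are drawn. This order of quantifiers is irrelevant when time is unlimited, but we find that it moves the computational threshold by a power of $k$. Let $\gamma(x)$ be the energy of the $k$ largest entries of $xx^\top$. We give a polynomial time decoder which, for a typical draw, recovers simultaneously all $k$-sparse unit vectors with $m\gtrsim k\log n/\gamma(x)$. It works both for full rank measurements and for phase retrieval. For $n\ge k^{2+\epsilon}$ and every energy profile with polynomially small $\gamma$, we prove a low degree lower bound that matches up to a constant, along the whole tradeoff between time and samples. For instance, when the entries decay like $j^{-1/4}$, about $k$ equations suffice for each vector, while the uniform threshold is $k^{3/2}$. Two reductions support this picture. The first starts from planted clique and confirms the threshold for decoders based on the backprojected data. The second shows that the square root bottleneck itself implies a polynomial gap between uniform and pointwise phase retrieval, for all polynomial time algorithms. All lower bounds concern noiseless measurements.

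## 1 Introduction

Let $\Sigma_k$ be the set of unit vectors of $\mathbb R^n$ with at most $k$ nonzero entries. We study the recovery of $x\in\Sigma_k$, up to sign, from the equations

$$b_i=\langle A_i,xx^\top\rangle,\qquad i=1,\dots,m,\tag{1}$$

and from the phase retrieval measurements

$$b_i=\langle a_i,x\rangle^2,\qquad i=1,\dots,m.\tag{2}$$

The entries of the matrices $A_i$ and of the vectors $a_i$ are independent standard Gaussians. We call their collection the *design* and denote it by $\mathcal A$.

Exhaustive search solves both problems with $O(k\log n)$ measurements, whereas known efficient methods need about $k^2$ in general. Cosse [1] showed for (1), following Cai, Li and You [2] for (2), that $k\mu_0^{-2}$ measurements suffice up to logarithms, where $\mu_0=\|x\|_\infty$ is the incoherence. He conjectured that the region below this line is hard. Later work exploits the whole *energy profile*

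$$E_p(x)=x_{(1)}^2+\dots+x_{(p)}^2,$$

where $x_{(1)}\ge x_{(2)}\ge\dots$ are the sorted magnitudes. Xu, Zhang and Wang [3] do so for phase retrieval, and Xu, Wang and Eldar [4] reach $\max_p(p/E_p^2)\log n$ samples for sparse PCA. These results suggest that the incoherence is too crude a parameter.

The guarantees in [1–4] fix $x$ and then draw the data. An instrument, however, is built once and used on every signal. Say that a decoder *succeeds* if its output is within $1/10$ of $\pm x$, and let $\pi(\mathcal A,x)$ be the probability of this event over the decoder's own coins. Its success probabilities on a class $\mathcal X$ are

$$\text{pointwise: }\ \inf_{x\in\mathcal X}\mathbb E\,\pi(\mathcal A,x),\qquad\qquad\text{uniform: }\ \mathbb E\inf_{x\in\mathcal X}\pi(\mathcal A,x).$$

Every guarantee derived from a restricted isometry property is uniform. For exactly sparse vectors and linear measurements, the two notions have the same cost up to constants. For (1) and (2), the uniform guarantees below $k^2$ that we know of are those of Lee, Wu and Bresler [5], who need $\mu_0$ of constant order, and their extension to less peaked vectors in [6].

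This paper identifies the uniform threshold. To our knowledge, it gives the first gap between uniform and pointwise sparse recovery that is due to computation alone.

We write $C,c$ for positive constants that may change between lines. Running times count operations on real numbers, and asymptotic statements refer to $n\to\infty$.

### 1.1 Uniform recovery and incoherence

For $1\le D\le k$, let

$$\gamma_D(x)=\text{the sum of the $Dk$ largest of the $n^2$ numbers }x_j^2x_l^2.$$

Keeping $D$ full rows of $xx^\top$ shows that

$$\gamma_D(x)\ge E_D(x)\ge D/k.\tag{3}$$

In particular $\gamma_1(x)\ge\mu_0^2$.

**Theorem 1.** *For both problems and every $1\le D\le k$, there is a deterministic decoder with the following property. With probability $1-o(1)$ over the design, simultaneously for all $x\in\Sigma_k$ such that*

$$m\ge C\,\frac{k\log n}{\gamma_D(x)},$$

*its iterates satisfy $\min_\pm\|z^{(t)}\pm x\|\le2^{-t}$. The initialization takes time $m\,n^{O(D)}$ and each iteration takes time $O(mn^2)$.*

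With $D=1$, the bound $k\mu_0^{-2}$ of [1, 2] therefore holds uniformly. It can also be far from optimal. If half of the energy is spread evenly over $\sqrt k$ entries and the rest evenly over the others, Theorem 1 needs $O(k\log n)$ measurements, while $k\mu_0^{-2}\asymp k^{3/2}$.

For comparison we record the pointwise bound. It is an adaptation of [4], and we claim no novelty for it.

**Proposition 2.** *For both problems, a polynomial time decoder recovers any fixed $x\in\Sigma_k$ with probability $1-o(1)$ when $m\ge C\max_{p\le k}\big(p/E_p(x)^2\big)\log n$.*

### 1.2 Computational barriers

For $x_0\in\Sigma_k$, consider the vectors that are as concentrated as $x_0$ up to a factor $\lambda$:

$$\mathcal X_\lambda(x_0)=\{x\in\Sigma_k:\ E_p(x)\ge E_p(x_0)/\lambda\ \text{ for all }p\}.$$

By Theorem 1 and Lemma 10 below, $C\lambda^2k\log n/\gamma_D(x_0)$ measurements suffice uniformly on this class.

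The obstruction to doing better is as follows. The small entries of $x$ can be placed in $n^{\Theta(k)}$ ways, so a vector chosen after the design can realize a large deviation of probability $n^{-ck}$. Erasing from the data a part of $xx^\top$ of energy $\gamma$ is a deviation of probability $e^{-\Theta(m\gamma)}$. When $m\gamma\ll k\log n$, the small entries can thus hide the large ones.

For $S\subseteq[n]$, let $\mathcal A_S$ consist of the entries of all the $A_i$ in $S\times S$, or of all the $a_i$ in $S$. Let $\mathbb Q$ be the law under which $\mathcal A$ and $b$ have their usual marginals but are independent. A function has *coordinate degree* at most $D$ if it is a sum of functions $f_S(\mathcal A_S,b)\in L^2(\mathbb Q)$ with $|S|\le D$. This class contains all polynomials of degree at most $D/2$, and it is a standard proxy for tests running in time $n^{O(D)}$ [7, 8].

**Theorem 3.** *Fix $\epsilon\in(0,1)$. There are constants $\lambda,c,C$, depending only on $\epsilon$, such that the following holds for both problems. Let $k^{2+\epsilon}\le n\le e^{o(k)}$, let $x_0\in\Sigma_k$ satisfy $\gamma_D(x_0)\le k^{-\epsilon}$, and let*

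$$m\le c\,\frac{k\log n}{\gamma_D(x_0)}.$$

*Then there is a law $\mathbb P$ of $(x,\mathcal A,b)$, under which $x\in\mathcal X_\lambda(x_0)$ and $b$ consists of the exact measurements of $x$, with these properties.*

1. *The law of $\mathcal A$ is within $o(1)$ of the Gaussian law in total variation.*
2. *Every $f$ of coordinate degree at most $D$ satisfies $|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le o(1)\sqrt{\operatorname{Var}_{\mathbb Q}f}$.*
3. *If $m\ge Ck\log n$, any decoder with uniform success probability $\pi$ on $\mathcal X_\lambda(x_0)$ yields, with polynomial overhead, a test that accepts with probability at least $\pi-o(1)$ under $\mathbb P$ and $o(1)$ under $\mathbb Q$.*

Theorem 3 is unconditional, but reading it as a bound on all algorithms is a heuristic. Lattice reduction defeats this heuristic on discrete signals [9]. For that reason the amplitudes of $x$ have a continuous distribution under $\mathbb P$.

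We complement the theorem with two reductions. In problem (1), call a *backprojection decoder* any algorithm that reads the data only through

$$G=\sum_ib_iA_i\big/\|b\|.$$

The initializations of Theorem 1 and Proposition 2 are of this kind, as is that of [1] up to normalization. With unlimited time, such a decoder succeeds uniformly on $\Sigma_k$ with $O(k\log n)$ measurements: by Lemma 6, it suffices to maximize $z^\top Gz$ over $\Sigma_k$.

In the *partite planted clique* problem [10], a graph is given on $k+1$ groups of $\lfloor n/k\rfloor$ vertices. Either it is uniformly random, or a clique has been added on one uniformly chosen vertex per group. Distinguishing the two cases is conjectured to be hard when $k^{2+\epsilon}\le n\le k^{O(1)}$.

**Theorem 4.** *Take $n,x_0,\lambda$ as in Theorem 3 with $D=1$, and let*

$$Ck\log n\le m\le \frac{ck}{\gamma_1(x_0)\log n}.$$

*Suppose that a polynomial time backprojection decoder has uniform success probability $1-o(1)$ on $\mathcal X_\lambda(x_0)$. Then, given $x_0$, partite planted clique can be solved in polynomial time with error probability $o(1)$.*

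The second reduction applies to arbitrary decoders. Let

$$\mathcal Y(K,\mu)=\{x\in\Sigma_k:\ \|x\|_\infty\ge\mu,\ E_K(x)\ge1/4\}.$$

In the *flat problem*, the unknown is a nonnegative $K$-sparse unit vector $\xi\in\mathbb R^N$ with a given norm $\|\xi\|_1\ge\sqrt K/2$. One must find $\pm\xi$ to accuracy $1/5$ from $m$ measurements of the form (2).

**Theorem 5.** *Let $k\ge4K$, $\mu\le1/2$, $n\ge(Nk)^3$ and $m\le k\log n/(200\mu^2)$. Suppose that a decoder for (2) has uniform success probability $\pi$ on $\mathcal Y(K,\mu)$. Then one call to it, with polynomial overhead, solves the flat problem from $m$ measurements with pointwise success probability $\pi-o(1)$.*

By the *square root conjecture* we mean the following form of the bottleneck. For every $\epsilon>0$ and some $N=K^{O(1)}$, no polynomial time algorithm solves the flat problem from $K^{2-\epsilon}$ measurements with success probability bounded away from zero.

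Assume this conjecture, let $K\ge\sqrt k$, and let $n$ be a large enough power of $k$. By Theorem 5, efficient uniform recovery on $\mathcal Y(K,\mu)$ requires $\min(k\mu^{-2},K^{2-\epsilon})$ measurements. Theorem 1 matches this, because $\gamma_1\ge\max(\mu^2,k/(16K^2))$ on the class. On the other hand, the class satisfies

$$E_p\ge\max\Big(\mu^2,\frac{\min(p,K)}{4K}\Big),\tag{4}$$

so Proposition 2 needs only $O(\max(k,K\mu^{-2})\log n)$ measurements. Two cases stand out.

- For $K=k/4$, the class consists of all vectors with $\mu_0\ge\mu$. So for uniform phase retrieval, the hard region conjectured in [1] follows from the square root conjecture.
- For $K=k^{2/3}$ and $\mu^2=k^{-1/3}$, pointwise recovery takes $O(k\log n)$ measurements, while uniform recovery requires $k^{4/3-\epsilon}$.

**Power laws.** Let $x_0$ have squared entries proportional to $j^{-\alpha}$ for $j\le k$, with $0<\alpha<1$. Then $E_p\asymp(p/k)^{1-\alpha}$. The $k$ largest entries of $x_0x_0^\top$ lie in $\{jl\le k\}$, which gives $\mu_0^2\le\gamma_1\lesssim\mu_0^2\log k$. For uniform recovery, the incoherence is therefore the right parameter on all these profiles. The table omits logarithms.

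| Class | Unlimited time | Pointwise, sufficient | Uniform threshold |
|---|---|---|---|
| $\Sigma_k$ | $k$ | $k^2$ | $k^2$ |
| Power law | $k$ | $\max(k,k^{2-2\alpha})$ | $k^{2-\alpha}\asymp k\mu_0^{-2}$ |
| $\mathcal Y(k^{2/3},k^{-1/6})$ | $k$ | $k$ | $k^{4/3}$ |

The exponent $2-\alpha$ rests on Theorems 3 and 4, and we do not derive it from the square root conjecture. That conjecture does give the exponent $2/(1+\alpha)$ for phase retrieval, which still exceeds the pointwise one for every $\alpha$. Indeed, take $K=k^{1/(1+\alpha)}$ and $\mu^2=k/K^2$. A weighted geometric mean of the two terms in (4) gives $E_p\gtrsim(p/k)^{1-\alpha}$, so $\mathcal Y(K,\mu)\subseteq\mathcal X_\lambda(x_0)$ for a constant $\lambda$.

**Related ideas.** Gaps of a statistical nature between uniform and pointwise recovery are known for approximately sparse vectors [11], and are studied for nonlinear observations in [12]. Evidence for the $k^2$ bottleneck on flat vectors appears in [10, 13], and the corresponding tradeoff between time and samples in sparse PCA appears in [14]. In [15], adversarial perturbations of the data defeat algorithms for sparse PCA. Here the data are exact and only the signal is adversarial. Planting a solution without changing the law of the instance is the quiet planting method of [16].

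## 2 Proof of Theorem 1 and Proposition 2

Let $\mathcal H_p(w)$ be a maximizer of $\langle w,\cdot\rangle$ over $\Sigma_p$. It is obtained by keeping the $p$ entries of $w$ of largest magnitude and normalizing. In problems (1) and (2) respectively, set

$$Y=\frac1{2m}\sum_ib_i(A_i+A_i^\top),\qquad Y=-\frac{\sqrt e}m\sum_i\cos(\sqrt{b_i})\,(a_ia_i^\top-I).$$

In both cases $\mathbb EY=xx^\top$. In the second this follows from $\mathbb E[(g^2-1)\cos g]=-e^{-1/2}$ for $g\sim\mathcal N(0,1)$. We write $Y(x)$ when the signal varies. The standard facts (F1)–(F5) are stated in Section 6.

### 2.1 Initialization

Let $\mathcal D$ consist of the normalizations of the nonzero integer vectors with at most $D$ nonzero entries and norm at most $4\sqrt D$. Then $|\mathcal D|\le(Cn)^D$. For any $u\in\Sigma_D$, rounding $4\sqrt D\,u$ towards zero gives $u'\in\mathcal D$, supported within the support of $u$, with $\langle u,u'\rangle\ge\sqrt{15}/4$.

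An *atom* is a matrix $uu'^\top$ with $u,u'\in\mathcal D$. Put $r=\lfloor5k/D\rfloor$. The initialization has three steps.

1. Run $r$ steps of orthogonal matching pursuit from $Z_0=0$. At step $s$, select an atom $B$ maximizing $|\langle Y-Z_{s-1},B\rangle|$, and let $Z_s$ be the projection of $Y$ on the span of the selected atoms.
2. Let $U$ be the set of indices used by these atoms, so that $|U|\le10k$. Let $u$ be a unit eigenvector for the largest eigenvalue of $Y_{U\times U}$.
3. Return $z^{(0)}=\mathcal H_k(Yu)$.

For $D=1$, the first step keeps the $5k$ entries of $Y$ of largest magnitude.

**Lemma 6.** *Let $\mathcal Z$ consist of the linear combinations of at most $r$ atoms, and of the rank one matrices with $10k$-sparse factors. If $m\ge Ck\log n$, then with probability $1-o(1)$,*

$$|\langle Y(x)-xx^\top,Z\rangle|\le\delta\|Z\|_F\quad\text{for all }x\in\Sigma_k,\ Z\in\mathcal Z,\qquad\delta=C\sqrt{\frac{k\log n}m}+\frac C{n^2}.$$

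*Proof.* Fix $x$, and fix $Z$ of unit norm. By (F1), the inner product is an average of $m$ independent centered variables of bounded subexponential norm. For $t\le1$, its modulus exceeds $t$ with probability at most $2e^{-cmt^2}$.

Take $1/2$-nets of the unit spheres of the at most $(Cn)^{2Dr}$ spans of atoms. Take also $1/4$-nets for the two factors on each pair of supports. This gives $n^{Ck}$ unit matrices that control the supremum over $\mathcal Z$ up to a factor 2.

The map $x\mapsto Y(x)-xx^\top$ has a Lipschitz constant of expectation $O(n^2)$ on the sphere. This constant is therefore $O(n^3)$ with probability $1-o(1)$. A union bound over the matrices above and an $n^{-5}$-net of $\Sigma_k$, of size $n^{Ck}$, concludes. ∎

We work on this event and take any $x$ as in Theorem 1. Sort its entries by decreasing magnitude. The $Dk$ largest entries of $xx^\top$ can then be chosen to form a Young diagram in $[k]^2$, that is, a set closed under decreasing either index.

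Cut $[k]^2$ along a grid of side $D$. If the block in position $(i+1,j+1)$ meets the diagram, the full block $(i,j)$ is contained in it. Hence at most $k/D+2\lceil k/D\rceil\le5k/D$ blocks meet the diagram.

In each of these blocks choose an atom $B_s$ such that $c_s=\langle xx^\top,B_s\rangle$ is at least $15/16$ of the norm of $xx^\top$ on the block. The $B_s$ are orthonormal, so $Z^*=\sum_sc_sB_s$ satisfies

$$\zeta:=\|Z^*\|_F\ge\tfrac{15}{16}\sqrt{\gamma_D(x)},\qquad\langle xx^\top,Z^*\rangle=\zeta^2,\qquad\sum_sc_s\le\sqrt r\,\zeta.$$

By the assumption on $m$ and by (3), $\delta/\zeta$ is smaller than any prescribed constant.

As long as $\|Z_{s-1}\|_F\le\zeta/2$, we have

$$\langle Y-Z_{s-1},Z^*\rangle\ge\zeta^2-\delta\zeta-\zeta^2/2\ge\zeta^2/4.$$

Some atom then has correlation at least $\zeta/(4\sqrt r)$ with the residual, and so $\|Z_s\|_F^2\ge\|Z_{s-1}\|_F^2+\zeta^2/(16r)$. The norms $\|Z_s\|_F$ never decrease. In all cases, therefore, $\|Z_r\|_F\ge\zeta/4$.

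Since $Z_r$ is supported in $U\times U$ and $\langle Y,Z_r\rangle=\|Z_r\|_F^2$,

$$\|x_U\|^2\ge\frac{\langle xx^\top,Z_r\rangle}{\|Z_r\|_F}\ge\frac\zeta4-\delta.$$

Comparing $u$ with $x_U/\|x_U\|$ gives $\langle u,x\rangle^2\ge\|x_U\|^2-2\delta\ge\zeta/8$. Replace $x$ by $-x$ if necessary, so that $\langle u,x\rangle>0$. Lemmas 6 and 9 yield

$$\|z^{(0)}-x\|\le\frac{2\delta}{\sqrt{\zeta/8}},$$

which is smaller than any prescribed constant.

### 2.2 Convergence

We iterate $z^+=\mathcal H_k(w)$, where in problems (1) and (2) respectively

$$w=z+\frac1m\sum_i\big(b_i-\langle A_i,zz^\top\rangle\big)A_iz,\qquad w=z+\frac1m\sum_i\big(\sqrt{b_i}\operatorname{sign}\langle a_i,z\rangle-\langle a_i,z\rangle\big)a_i,$$

with $\operatorname{sign}0=1$. These are variants of the iterations of [5] and [17]. We include the argument because it must hold for all $x$ at once.

**Lemma 7.** *There is $c_1>0$ such that, if $m\ge Ck\log n$, the following holds with probability $1-o(1)$. For all $x,z\in\Sigma_k$ with $\|z-x\|\le c_1$, we have $\|z^+-x\|\le\frac12\|z-x\|$.*

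*Proof.* Let $h=x-z$ and $e\in\Sigma_{2k}$.

For problem (1), apply (F3) to every principal submatrix of size at most $4k$. By polarization with the matrices $xx^\top-zz^\top$ and $ez^\top$,

$$\langle w-\langle x,z\rangle x,e\rangle\le\tfrac1{20}\|xx^\top-zz^\top\|_F\le\tfrac{\sqrt2}{20}\|h\|.$$

Lemma 9 concludes, since $\langle x,z\rangle\ge1/2$.

For problem (2), let $\Phi$ have rows $a_i^\top$, and let $\Phi_J$ keep the rows in $J$. Fix a small absolute constant $\beta$, and put $\tau=\beta/4$ and $c_1^2=\beta\tau^2/8$. By (F2), Hoeffding's inequality and union bounds, the following hold with probability $1-o(1)$:

- $|m^{-1}\langle\Phi e,\Phi e'\rangle-\langle e,e'\rangle|\le1/20$ for all $e,e'\in\Sigma_{2k}$;
- $\|\Phi_Je\|^2\le m/20$ for all $e\in\Sigma_{2k}$ and $|J|\le\beta m$;
- $\#\{i:|\langle a_i,x'\rangle|\le2\tau\}\le2\tau m$ for all $x'$ in a fixed $c_1$-net of $\Sigma_k$.

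Let $J$ be the set of $i$ with $\sqrt{b_i}\operatorname{sign}\langle a_i,z\rangle\ne\langle a_i,x\rangle$. For these indices, $|\langle a_i,x\rangle|\le|\langle a_i,h\rangle|$. Let $x'$ be the net point closest to $x$. Each $i\in J$ satisfies at least one of

$$|\langle a_i,x'\rangle|\le2\tau,\qquad|\langle a_i,h\rangle|>\tau,\qquad|\langle a_i,x-x'\rangle|>\tau.$$

Hence $|J|\le2\tau m+4c_1^2m/\tau^2=\beta m$, and

$$\langle w-x,e\rangle\le\tfrac1{20}\|h\|+\tfrac2m\|\Phi_Jh\|\,\|\Phi_Je\|\le\tfrac3{20}\|h\|.$$

Lemma 9 concludes again. ∎

Together with Section 2.1, this proves Theorem 1.

### 2.3 Pointwise initialization

For fixed $x$, the proof of Lemma 6 needs no net over signals. Under the assumption of Proposition 2, with probability $1-o(1)$ we have, for all $p\le k$ and $e,e'\in\Sigma_{2p}$,

$$|e^\top(Y-xx^\top)e'|\le C\sqrt{p\log n/m}\le cE_p,$$

with $c$ as small as we wish.

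Let $u_1$ be the coordinate vector of the largest diagonal entry of $Y$. Then $\langle u_1,x\rangle^2\ge(1-2c)E_1$, and we fix the sign of $x$ so that $\langle u_1,x\rangle>0$. Given $u_p\in\Sigma_p$ with $\rho=\langle u_p,x\rangle\ge\sqrt{E_p}/2$, put $p'=\min(2p,k)$ and $u_{p'}=\mathcal H_{p'}(Yu_p)$. Comparing $u_{p'}$ with $\mathcal H_{p'}(x)$ gives

$$\langle u_{p'},x\rangle\ge\sqrt{E_{p'}}-2cE_p/\rho\ge(1-4c)\sqrt{E_{p'}}.$$

By induction $\langle u_k,x\rangle\ge1-4c$, and Lemma 7 applies. This proves Proposition 2.

## 3 Proof of Theorem 3

In this section and the next, constants may depend on $\epsilon$. Write $\gamma=\gamma_D(x_0)$, $\nu=\lceil2/\epsilon\rceil$ and $\theta_0=1/(32\nu)$.

### 3.1 The planted law

Split $[k]$ into a head $H=\{1,\dots,\lfloor k/2\rfloor\}$ and a tail $T$. Call a nonnegative unit vector $v\in\mathbb R^k$ *admissible* if

$$\tfrac{\theta_0}2x_{0,(j)}^2\le v_j^2\le\tfrac{\theta_0}2\big(x_{0,(j)}^2+\tfrac1k\big)\quad(j\in H),\qquad\quad v_j^2\le\tfrac4k\quad(j\in T).$$

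These vectors form a subset of the sphere with nonempty interior. They satisfy $\theta:=\|v_H\|^2\le\theta_0$. Since $E_p(x_0)\ge p/k$, they also satisfy

$$\tfrac{\theta_0}6E_p(x_0)\le E_p(v)\le5E_p(x_0).$$

We take $\lambda=6/\theta_0$. Lemma 10 gives $\gamma_D(v)\le25\gamma$.

The entries to be hidden are those in the symmetric set

$$\Lambda=\{(j,l):v_j^2v_l^2>25\gamma/(Dk)\}.$$

It has fewer than $Dk$ elements, since otherwise $\gamma_D(v)>25\gamma$. Hence

$$\zeta^2:=\sum_{(j,l)\in\Lambda}v_j^2v_l^2\le25\gamma.$$

For $|S|\le D$, the definition of $\Lambda$ and (3) give

$$\sum_{(j,l)\in S^2\setminus\Lambda}v_j^2v_l^2\le\frac{25\gamma|S|}k,\qquad\|v_S\|^2\le25\gamma,\qquad\frac{|S|}k\le\gamma.\tag{5}$$

The core of the proof concerns a single measurement.

**Lemma 8.** *For each admissible $v$ there is a law of one matrix $A\in\mathbb R^{k\times k}$, or of one vector $a\in\mathbb R^k$, with the following property. Let $b$ be the exact measurement of $v$. The $\chi^2$-divergence from the corresponding marginal of $\mathbb Q$ is at most*

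$$C\gamma\Big(\frac{|S|}k+\frac1{k^2}\Big)\tag{6}$$

*in each of two cases:*

*(a) for the restriction $A_S$ or $a_S$, for every $S\subseteq[k]$;*

*(b) for the pair $(A_S,b)$ or $(a_S,b)$, when $|S|\le D$.*

We first deduce the theorem. Fix $k$ disjoint groups of $\lfloor n/k\rfloor$ coordinates. Draw $v$ uniformly from the admissible set, and form $x$ by placing $v_j$ at a uniform position in group $j$. On the support of $x$, draw the $m$ sensing matrices or vectors independently from Lemma 8. Let all other entries be independent standard Gaussians, and let $b$ be the exact measurements. This defines $\mathbb P$. The argument below also applies when $v$ is fixed.

*Proof of 2.* Decompose $L^2(\mathbb Q)=\bigoplus_{S\subseteq[n]}V_S$. Here $V_S$ is spanned by the products of a function of $b$ and a Hermite monomial in the design whose entries involve exactly the indices in $S$.

Let $f$ have coordinate degree at most $D$, and assume $\mathbb E_{\mathbb Q}f=0$. Expanding each of its summands gives $f=\sum_{|S|\le D}f_S$ with $f_S\in V_S$. By (b), these expansions also hold $\mathbb P$-almost surely.

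If some index of $S$ is outside the support of $x$, integrating over the entries involving that index gives $\mathbb E_{\mathbb P}[f_S\mid x]=0$. The support contains $S$ with probability at most $(2k/n)^{|S|}$. Moreover, $1+\chi^2$ is multiplicative over the $m$ measurements. For $S\ne\emptyset$, Cauchy–Schwarz and (b) therefore give

$$|\mathbb E_{\mathbb P}f_S|\le(2k/n)^{|S|}\,e^{Cm\gamma|S|/k}\,\|f_S\|_{L^2(\mathbb Q)}.$$

The term $f_\emptyset$ is centered, so $|\mathbb E_{\mathbb P}f_\emptyset|^2\le(e^{Cm\gamma/k^2}-1)\|f_\emptyset\|^2=o(1)\|f_\emptyset\|^2$. A second use of Cauchy–Schwarz yields

$$\frac{|\mathbb E_{\mathbb P}f|^2}{\operatorname{Var}_{\mathbb Q}f}\le o(1)+\sum_{s\ge1}\Big(\frac{4k^2}n\,n^{2Cc}\Big)^s.$$

Since $k^2\le n^{1-\epsilon/3}$, this is $o(1)$ when $c$ is small.

*Proof of 1.* Repeat the calculation for the centered indicator of an event that depends only on $\mathcal A$. Use (a) in place of (b), and sum over all $S$.

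*Proof of 3.* Let $\hat x$ be the decoder's output and $z=\mathcal H_k(\hat x)$. Accept if $z^\top Yz\ge1/2$. By property 1,

$$\mathbb E_{\mathbb P}\,\pi(\mathcal A,x)\ge\mathbb E_{\mathbb P}\inf_{x'\in\mathcal X_\lambda(x_0)}\pi(\mathcal A,x')\ge\pi-o(1).$$

The event of Lemma 6 depends only on the design, so it too has $\mathbb P$-probability $1-o(1)$. When it holds and the decoder succeeds, Lemma 9 gives $\min_\pm\|z\pm x\|\le1/5$. Then $z^\top Yz\ge0.96-\delta\ge1/2$.

Under $\mathbb Q$ we have $\mathbb EY=0$. The net argument of Lemma 6 gives $\sup_{z\in\Sigma_k}z^\top Yz<1/2$ with probability $1-o(1)$. ∎

### 3.2 Proof of Lemma 8 for problem (1)

Let $X=vv^\top$, let $Z$ be its restriction to $\Lambda$, and let $F=v_Tv_T^\top/(1-\theta)^2$. Then $\langle F,X\rangle=1$, $\langle Z,X\rangle=\zeta^2$, and all entries of $F$ are at most $5/k$. Viewing matrices as vectors, draw

$$A\sim\mathcal N(0,I+\Delta),\qquad\Delta=-Z\otimes F-F\otimes Z+2\zeta^2F\otimes F.$$

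The restriction of $\Delta$ to the entries in $S\times S$ has Frobenius norm at most $C\sqrt\gamma\,|S|/k=o(1)$. So $I+\Delta$ is positive definite, and (F4) proves (a).

The covariance between $A$ and $b=\langle A,X\rangle$ is

$$R=(I+\Delta)X=X-Z+\zeta^2F,$$

and $\operatorname{Var}b=\langle R,X\rangle=1$. The large entries of $X$ have disappeared from $R$:

$$\max_{j,l}|R_{jl}|\le5\sqrt{\frac\gamma{Dk}}+\frac{125\gamma}k\le C\sqrt{\frac\gamma{Dk}}.\tag{7}$$

For $|S|\le D$, the covariance of the centered Gaussian vector $(A_S,b)$ therefore differs from the identity by a matrix of squared Frobenius norm at most $C\gamma|S|/k$. Now (F4) proves (b). ∎

### 3.3 Proof of Lemma 8 for problem (2)

Here we remove terms from the likelihood directly. Write $y=\sqrt b$. Unless stated otherwise, norms and densities refer to the product law $\mathsf Q$ under which $a$ is standard Gaussian and $y$ is the modulus of an independent standard Gaussian.

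Suppose first that $a$ is standard Gaussian and $y=|\langle a,v\rangle|$. When $\|v_S\|<1$, (F5) shows that $(a_S,y)$ has density

$$\ell_S=\sum_{d\ge0}h_{2d}(y)\sum_{\substack{|\beta|=2d\\ \operatorname{supp}\beta\subseteq S}}\binom{2d}{\beta}^{1/2}v^\beta h_\beta(a).\tag{8}$$

The squared coefficient of $\beta$ is the total weight $\prod_iv_{j_i}^2$ of the tuples $(j_1,\dots,j_{2d})$ with multiplicities $\beta$.

Put $\ell=\ell_H$ and $u=\langle a_H,v_H\rangle/\sqrt\theta$. Mehler's formula and $\cosh\ge1$ give $\ell\ge e^{-\theta(u^2+y^2)}$. Hypercontractivity gives $\|\ell\|_4\le\sum_d(9\theta)^d$. By the choice of $\theta_0$,

$$\|\ell\|_4\le2,\qquad\mathbb E_{\mathsf Q}\,\ell^{-8\nu}\le(1-16\nu\theta)^{-1}\le2.\tag{9}$$

**Construction.** Call a nonempty tuple of indices of $H$ *heavy* if the indices at any two distinct positions form a pair in $\Lambda$. This property depends only on the multiplicities $\beta$. Let $\psi$ be the part of the expansion of $\ell$ that comes from heavy tuples.

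A heavy tuple of length $2d$ splits into $d$ pairs from $\Lambda$. The $d$-th term of $\psi$ thus has $L^2$ norm at most $\zeta^d$, and it is a Gaussian polynomial of degree $4d$. For every fixed $r\ge2$ and large $k$, hypercontractivity gives

$$\|\psi\|_r\le\sum_{d\ge1}(r^2\zeta)^d\le C_r\sqrt\gamma.\tag{10}$$

Define a probability density for $(a_H,y)$ by

$$q=\frac{(\ell-\psi)_+}{\mathbb E_{\mathsf Q}(\ell-\psi)_+}=\ell-\psi+\varepsilon.$$

To bound the error $\varepsilon$, note that $\varepsilon_0=(\psi-\ell)_+$ is at most $|\psi|^{1+\nu}\ell^{-\nu}$. By (9) and (10),

$$\|\varepsilon_0\|_4\le C\gamma^{(1+\nu)/2}\le C\sqrt\gamma/k.$$

Since $\varepsilon=\big(\varepsilon_0-(\ell-\psi)\mathbb E_{\mathsf Q}\varepsilon_0\big)/(1+\mathbb E_{\mathsf Q}\varepsilon_0)$, we obtain

$$\|\varepsilon\|_4\le C\sqrt\gamma/k,\qquad\|q-\ell\|_4\le C\sqrt\gamma.\tag{11}$$

We give $a$ the following density with respect to the standard Gaussian:

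$$1+\phi(a)=\frac q\ell\big(a_H,|\langle a,v\rangle|\big).$$

Under this law $(a_H,y)$ has density $q$, and the conditional law of $a_T$ given $(a_H,y)$ is unchanged.

Below we write $t=\langle a_T,v_T\rangle/\|v_T\|$ and $\rho=\|v_{S\cap T}\|/\|v_T\|$. Admissibility gives $\rho^2\le5|S|/k$.

**Proof of (a).** The function $\phi$ depends only on $(a_H,t)$, so we can expand it as $\phi=\sum_{i\ge0}\phi_i(a_H)h_i(t)$. By (9) and (11),

$$\|\phi\|_2^2=\mathbb E_{\mathsf Q}\frac{(q-\ell)^2}\ell\le C\gamma.$$

The term $\phi_0$ is the integral of $q-\ell=\varepsilon-\psi$ over $y$. The integral of $\psi$ over $y$ vanishes, so $\|\phi_0\|_2^2\le C\gamma/k^2$.

Conditioning on $a_{H\cup S}$ multiplies the norm of the $i$-th term by $\rho^i$. The divergence of $a_{H\cup S}$, and hence that of $a_S$, is therefore at most $\|\phi_0\|_2^2+\rho^2\|\phi\|_2^2$. This gives (6).

**Proof of (b).** Let $\kappa$ be the conditional density of $a_{S\cap T}$ given $(a_H,y)$. The density of $(a_{H\cup S},y)$ is

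$$q\kappa=(\ell\kappa-\psi)+\varepsilon+(q-\ell)(\kappa-1).\tag{12}$$

We integrate out $a_{H\setminus S}$, which is a contraction in $L^2$, and bound the three terms.

The first term becomes the expansion (8) of $\ell_S$ with its heavy tuples removed. Every remaining nonempty tuple has two positions whose indices form a pair in $S^2\setminus(\Lambda\cap H^2)$. By (5), the total weight of these pairs is at most

$$\frac{25\gamma|S|}k+2\|v_S\|^2\|v_{S\cap T}\|^2\le\frac{C\gamma|S|}k.$$

The squared distance of the first term from $1$ is thus at most

$$\frac{C\gamma|S|}k\sum_{d\ge1}\binom{2d}2(25\gamma)^{2d-2}\le\frac{C\gamma|S|}k.$$

The second term has squared norm at most $C\gamma/k^2$ by (11).

For the third term, fix $(a_H,y)$. Then $t$ takes at most two values, both satisfying $t^2\le2(u^2+y^2)$. Given $t$, the vector $a_{S\cap T}$ is standard Gaussian except in one direction, where it has law $\mathcal N(\rho t,1-\rho^2)$. By (F4) and convexity of $\chi^2$,

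$$\mathbb E_{\mathsf Q}\big[(\kappa-1)^2\mid a_H,y\big]\le C\rho^2(1+u^2+y^2)\,e^{2\rho^2(u^2+y^2)}.$$

By (5), $\rho^2\le5\gamma=o(1)$, so the right side has $L^2$ norm at most $C\rho^2$. Cauchy–Schwarz and (11) bound the squared norm of the third term by $C\gamma|S|/k$.

Adding the three bounds gives (6). ∎

## 4 Proof of Theorem 4

Fix an admissible $v$, and use the law $\mathbb P$ of Sections 3.1 and 3.2 with $D=1$. Given $x$, we place $R$ and $\Delta$ on its support. By property 1 of Theorem 3, the decoder succeeds under $\mathbb P$ with probability $1-o(1)$.

**The law of the backprojection.** Given $x$, Gaussian conditioning shows that $G=\|b\|R+W$, where $W\sim\mathcal N(0,I+\Delta-R\otimes R)$ is independent of $b$. The law of $\|b\|$ is within $o(1)$ of $\mathcal N(\sqrt m,1/2)$ in total variation. So the law of $G$ is within $o(1)$ of

$$\mathcal N\big(\sqrt mR,\ I+\Delta-\tfrac12R\otimes R\big).$$

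We have $\|\Delta\|_F=o(1)$ and $\|R-xx^\top\|_F=o(1)$. This covariance is therefore a perturbation of the identity of rank at most three, with eigenvalues in $[1/4,2]$. It follows that the law

$$\mathcal N(\sqrt mR,I)\tag{13}$$

has bounded Kullback–Leibler divergence from it. Events of vanishing probability keep vanishing probability under such a change of measure. Hence the decoder succeeds with probability $1-o(1)$ on inputs drawn from (13).

**From bits to Gaussians.** We use the device of Ma and Wu [18]. Let $\varphi$ be the standard Gaussian density. For $|\omega|\le1/(8\sqrt{\log n})$, let $\varphi_\omega$ be the density of $\mathcal N(\omega,1)$ conditioned on $[-4\sqrt{\log n},4\sqrt{\log n}]$. Then $\varphi_\omega\le2\varphi$ for large $n$.

Map the bit 1 to a sample from $\varphi_\omega$, and the bit 0 to a sample from $2\varphi-\varphi_\omega$. Both can be drawn by rejection sampling. A fair bit gives exactly $\mathcal N(0,1)$, and the bit 1 gives $\mathcal N(\omega,1)$ up to an error $O(n^{-7})$.

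**The reduction.** For each vertex $w$ of the last group, form the adjacency matrix of the first $k$ groups. Fill its diagonal with the adjacencies to $w$. Under the null, the entries on and above the diagonal are independent fair bits. If $w$ belongs to the planted clique, they are fair except for a principal block of ones, whose position has the law of the support of $x$.

Apply the map above with $\omega=\sqrt mR_{jj}$ on diagonal entries in group $j$. Use $\omega=\sqrt{2m}R_{jl}$ on entries above the diagonal that join groups $j$ and $l$. These values are allowed by (7) and the upper bound on $m$.

Turn each off-diagonal output $g$ into the two transposed entries $(g\pm g')/\sqrt2$, where $g'$ is a fresh Gaussian. Fill the unused coordinates with fresh Gaussians. The result $G$ is standard Gaussian under the null. For the planted $w$, it is within $o(1)$ of (13).

Run the decoder on $G$, and let $z=\mathcal H_k(\hat x)$. Accept if $z^\top Gz\ge\sqrt m/2$ for some $w$.

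By (F2), a standard Gaussian matrix $W$ satisfies $\sup_{z\in\Sigma_k}|z^\top Wz|\le\sqrt m/4$ with probability at least $1-n^{-2}$ when $m\ge Ck\log n$. So the test accepts with probability $o(1)$ under the null. For the planted $w$, with probability $1-o(1)$,

$$z^\top Gz\ge\sqrt m\,(0.96-o(1))-\sqrt m/4>\sqrt m/2.\qquad∎$$

## 5 Proof of Theorem 5

Let $g_1,\dots,g_N\in\mathbb R^m$ be the columns of the design of the flat problem. We build a larger design, together with a vector of $\mathcal Y(K,\mu)$ that has the same measurements up to a known scale.

**Splitting.** Let $d=\lfloor(k-1)/K\rfloor-1$, so that $d\ge k/(2K)$. Append $d$ fresh Gaussian columns to $g_l$ and apply an orthogonal transformation. This produces independent standard Gaussian columns $g_{l0},\dots,g_{ld}$ with

$$g_l=\frac{g_{l0}}{\sqrt2}+\frac1{\sqrt{2d}}\sum_{j=1}^dg_{lj}.$$

**Adding a peak.** Draw another standard Gaussian column $g_0$. For all $l$ and all $j\ge1$, replace $g_{lj}$ by $g_{lj}-\eta g_0$, where

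$$\eta=\frac\mu{\sqrt{1-\mu^2}}\cdot\frac{\sqrt{2/d}}{\|\xi\|_1},\qquad\text{so that}\qquad\eta^2\le\frac{22\mu^2}k.$$

Pad with fresh Gaussian columns up to dimension $n$, and permute all columns uniformly. Call the resulting matrix $\Phi$.

**The signal.** Label coordinates by their columns, and define

$$\tilde x_0=\frac\mu{\sqrt{1-\mu^2}},\qquad\tilde x_{l0}=\frac{\xi_l}{\sqrt2},\qquad\tilde x_{lj}=\frac{\xi_l}{\sqrt{2d}}\quad(j\ge1),$$

with zeros elsewhere. Since $\xi$ is nonnegative,

$$\Phi\tilde x=\sum_l\xi_lg_l+\Big(\tilde x_0-\eta\sqrt{d/2}\,\|\xi\|_1\Big)g_0=\sum_l\xi_lg_l.$$

The vector $x=\sqrt{1-\mu^2}\,\tilde x$ has unit norm and at most $1+K(d+1)\le k$ nonzero entries. One entry equals $\mu$, and $E_K(x)\ge(1-\mu^2)/2\ge1/4$. So $x\in\mathcal Y(K,\mu)$. Its measurements are exactly $(1-\mu^2)b_i$, which we pass to the decoder along with $\Phi$.

**The design is almost Gaussian.** Condition on $g_0$ and on its position. Among the other $n-1$ columns, a uniform subset $S$ of size $M=Nd\le n^{1/3}$ has mean $-\eta g_0$. Let $S'$ be an independent copy of $S$. The divergence from independent standard columns satisfies

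$$1+\chi^2=\mathbb E\,e^{\eta^2\|g_0\|^2|S\cap S'|}\le\Big(1+\frac M{n-1}e^{\eta^2\|g_0\|^2}\Big)^M.$$

The inequality holds because $s$ given indices all lie in $S'$ with probability at most $(M/(n-1))^s$.

By the assumption on $m$, we have $\eta^2\|g_0\|^2\le\frac14\log n$ with probability $1-o(1)$. On this event $\chi^2=O(n^{-1/12})$. Hence $\Phi$ is within $o(1)$ of a standard Gaussian matrix in total variation.

The vector $x$ depends on $\Phi$, which a uniform guarantee permits. The decoder therefore succeeds with probability at least $\pi-o(1)$. When it does, the vector with entries $\sqrt{2/(1-\mu^2)}\,\hat x_{l0}$ is within $1/5$ of $\pm\xi$. ∎

## 6 Auxiliary results

**Lemma 9.** *Let $x\in\Sigma_k$ and $\rho>0$. If $\langle w-\rho x,e\rangle\le\eta$ for all $e\in\Sigma_{2k}$, then $\|\mathcal H_k(w)-x\|\le2\eta/\rho$.*

*Proof.* For $z=\mathcal H_k(w)$ we have $0\le\langle w,z-x\rangle\le-\frac\rho2\|z-x\|^2+\eta\|z-x\|$. ∎

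**Lemma 10.** *If $E_p(x)\le\lambda E_p(x')$ for all $p$, then $\gamma_D(x)\le\lambda^2\gamma_D(x')$.*

*Proof.* There are integers $p_1\ge p_2\ge\dots\ge0$ with sum $Dk$ such that $\gamma_D(x)=\sum_jx_{(j)}^2E_{p_j}(x)$. This is at most $\lambda\sum_jx_{(j)}^2E_{p_j}(x')$. The weights $E_{p_j}(x')$ are nonincreasing in $j$, so summation by parts bounds it by $\lambda^2\sum_jx_{(j)}'^2E_{p_j}(x')\le\lambda^2\gamma_D(x')$. ∎

We used the following standard facts.

**(F1)** Bernstein and Hanson–Wright inequalities [19]. An average of $m$ independent centered variables of bounded subexponential norm exceeds $t\le1$ in modulus with probability at most $2e^{-cmt^2}$. A product of two centered Gaussians of bounded variance has bounded subexponential norm. So does $a^\top Za-\operatorname{tr}Z$ when $a$ is standard Gaussian and $\|Z\|_F\le1$.

**(F2)** Gaussian matrices [19]. For $p\ge p'$, the singular values of a standard Gaussian $p\times p'$ matrix lie within $\sqrt{p'}+t$ of $\sqrt p$, with probability at least $1-2e^{-ct^2}$.

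**(F3)** Restricted isometry [20, Theorem 2.3]. Let the $A_i$ be standard Gaussian $p\times p$ matrices and $m\ge Cp$. With probability at least $1-Ce^{-cm}$, every $Z$ of rank at most four satisfies $\big|\frac1m\sum_i\langle A_i,Z\rangle^2-\|Z\|_F^2\big|\le\frac1{20}\|Z\|_F^2$.

**(F4)** Gaussian integrals. For symmetric $\Delta$ with $\|\Delta\|_F\le1/2$, and for $0\le\rho<1$,

$$\chi^2\big(\mathcal N(0,I+\Delta)\,\|\,\mathcal N(0,I)\big)=\det(I-\Delta^2)^{-1/2}-1\le\|\Delta\|_F^2,$$

$$\chi^2\big(\mathcal N(\rho t,1-\rho^2)\,\|\,\mathcal N(0,1)\big)=(1-\rho^4)^{-1/2}e^{\rho^2t^2/(1+\rho^2)}-1.$$

**(F5)** Hermite analysis [21]. Let $h_d$ be the orthonormal Hermite polynomials and $h_\beta$ their products. For $|\rho|<1$, Mehler's formula reads

$$\sum_d\rho^dh_d(s)h_d(t)=(1-\rho^2)^{-1/2}\exp\Big(\frac{2\rho st-\rho^2(s^2+t^2)}{2(1-\rho^2)}\Big).$$

For a unit vector $w$, one has $h_d(\langle w,a\rangle)=\sum_{|\beta|=d}\binom d\beta^{1/2}w^\beta h_\beta(a)$. Hypercontractivity states that a Gaussian polynomial $f$ of degree $d$ satisfies $\|f\|_r\le(r-1)^{d/2}\|f\|_2$ for $r\ge2$.
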